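\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\hm}{\widehat m}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Central Limit Theorem\\ for the Permutation Importance Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation importance is a standard way of ranking the features of a Random Forest. F\"oge, Schmid, Ditzhaus and Pauly showed that it is asymptotically normal. Their proof combines a limit theorem for generalized $U$-statistics, a long enumeration of derangement patterns and a convergence rate for CART.

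We give a short proof that uses none of the three. Under their hypotheses the out-of-bag samples can be treated as independent, which follows from one inequality for characteristic functions. The required error bound for a single tree follows from Bernstein's inequality. The argument also covers non-additive regression functions, a non-random number of trees and out-of-bag samples of bounded size. For trees that search only some of the features at each node, we show that the original statement needs a correction, and we prove the corrected version.
\end{abstract}

\section{Introduction}

Random Forests \cite{breiman} average many randomized regression trees. Their theory is difficult because the same responses determine both the cells of a tree and its predictions. Consistency in additive models was proved in \cite{scornet}, and limit theorems for forest predictions were obtained from $U$-statistics in \cite{mentch,peng}.

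A forest also yields a score for each feature, the Random Forest Permutation Importance Measure (RFPIM). It records how much the out-of-bag (OOB) error of a tree grows, on average, when that feature is permuted. Its population version was studied in \cite{gregorutti}, its limit in \cite{ramosaj,benard}, and confidence intervals based on a normal approximation in \cite{ishwaran}. F\"oge, Schmid, Ditzhaus and Pauly \cite[Theorem~4.3]{foege} proved a Central Limit Theorem for it, and theirs is the only proof we know. They verify the hypotheses of \cite[Theorem~2]{peng} by computing a projection variance and by expanding moments up to order six over more than thirty derangement patterns. They then control the trees with the CART rate of \cite{mazumder}.

Our proof starts from the fact that their growth condition makes the total size of all OOB samples $o(n)$. In this regime the projection variance is negligible, and the contributions of the trees can be compared directly with i.i.d.\ variables. One moment bound remains, and colouring the cycles of the derangement with three colours gives it without any enumeration. We also prove the CART rate, by a recursion that treats the choice of splits and the estimation of leaf values together. Apart from elementary facts, we use only Bernstein's inequality and L\'evy's continuity theorem.

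The ingredients have precedents. Conditioning on the data is a classical approach to incomplete $U$-statistics \cite{janson84}, and the remark after Theorem~2 in \cite{peng} points out that small ensembles need no condition on the projection variance. Averaging over disjoint blocks is due to Hoeffding \cite{hoeffding}, and colouring dependent summands is a standard device \cite{janson04}. The level-by-level contraction of the tree error, its dependence on feature subsampling and the use of a grid come from \cite{chi}, with sharper concentration bounds in \cite{mazumder,xu}. We combine that scheme with the view of a split as a fitted stump, as in \cite{klusowski}, and with the usual excess-loss argument for least squares \cite{gyorfi}.

Section~2 fixes the model, and Section~3 explains which $U$-statistic we use. Section~4 states the results. Section~5 concerns feature subsampling, and Section~6 discusses the scope of the theorem. Appendices~A--C contain its complete proof, and Appendix~D verifies the example of Section~5.

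\section{Mathematical framework}

The data $\D=(\Z_1,\dots,\Z_n)$, $\Z_i=(\X_i,Y_i)$, are i.i.d.\ copies of $(\X,Y)$, where
\[
Y=m(\X)+\varepsilon .
\]
Here $\X$ is uniform on $[0,1]^p$, and $\varepsilon$ is independent of $\X$ with mean $0$ and variance $\sigma^2>0$. Fix a feature $j$, and let $\X'$ be $\X$ with its $j$-th coordinate replaced by an independent copy. The importance of feature $j$ is
\[
I(j)=\E\big[(Y-m(\X'))^2\big]-\sigma^2=\E\big[(m(\X)-m(\X'))^2\big].
\]
If $m(\x)=\sum_k m_k(x^{(k)})$ is additive, then $I(j)=2\Var(m_j(X^{(j)}))$. We write $\|f\|_A^2=\int_Af(\x)^2\,d\x$ and omit $A$ when $A=[0,1]^p$.

\subsection{Random Forest Permutation Importance}

Tree $t$ receives a uniformly chosen OOB set $S_t\subset\{1,\dots,n\}$ of size $\gamma_n\ge2$ and a random permutation $\pi_t$ of $S_t$. Its prediction function $\hm_t$ is grown by CART to depth $d\ge1$ from the other $a_n=n-\gamma_n\ge2$ observations. At each level, every cell draws $m_{try}$ of the $p$ features, uniformly and independently. The cell is cut along one of these candidates so as to minimize the residual sum of squares about the two new cell means.

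We call
\[
f(\x)=c_1\one\{x^{(k)}\le b\}+c_2\one\{x^{(k)}>b\},\qquad b\in[0,1],
\]
a \emph{stump} in feature $k$. Thus a CART step replaces the fit on each cell by a least squares stump in the candidate features. Ties may be broken by any rule that ignores the OOB data. A cell with at most one training point is already fitted exactly and may pass to the next level uncut. Empty cells predict $0$.

Let $\X_i^{\pi}$ be $\X_i$ with its $j$-th coordinate replaced by $X_{\pi(i)}^{(j)}$. For a function $f$ put
\[
h_t(f)=\frac1{\gamma_n}\sum_{i\in S_t}\Big\{\big(Y_i-f(\X_i^{\pi_t})\big)^2-\big(Y_i-f(\X_i)\big)^2\Big\}.
\]
The RFPIM of a forest with $M=M_n$ trees is
\[
I^{OOB}_{n,M}(j)=\frac1M\sum_{t=1}^M h_t(\hm_t).
\]
The random choices made for different trees are i.i.d.\ and independent of $\D$. Assumption (A5) below describes the variants with a random number of trees.

\section{$U$-statistics and permutation importance}

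Following \cite{foege}, we first put the regression function in place of every tree and study
\[
\widetilde I^{OOB}_{n,M}(j)=\frac1M\sum_{t=1}^Mh_t(m).
\]
Let $h$ denote $h_t(m)$ for the OOB set $\{1,\dots,\gamma_n\}$, and set
\[
\zeta_{\gamma_n}=\Var(h),\qquad \zeta_{1,\gamma_n}=\Var\big(\E[h\mid\Z_1]\big).
\]
The summands $h_t(m)$ all have the law of $h$, but they are dependent because OOB sets overlap. Given $\D$, however, they are i.i.d. Their conditional characteristic function is an average over all subsets of size $\gamma_n$, that is, a complete $U$-statistic. We never need the limit law of this $U$-statistic. A crude bound on its variance allows us to replace it by its mean, and this amounts to treating the $h_t(m)$ as independent.

\section{Asymptotic results}

\subsection{Central Limit Theorem for RFPIM}

For a hyperrectangle $A\subset[0,1]^p$ let
\[
V(A)=\min_{c\in\mathbb R}\|m-c\|_A^2=\Prob(\X\in A)\Var\big(m(\X)\mid\X\in A\big).
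\]
These are the assumptions of \cite[Theorem~4.3]{foege}, with the labels used there.
\begin{itemize}
\item[(A1)] $\pi_t$ is uniform on the derangements of $S_t$, the permutations without fixed points.
\item[(A2)] $m$ is additive.
\item[(A3)] $|m|\le K$.
\item[(A4*)] $|\varepsilon|\le K_\varepsilon$.
\item[(A5)] The number of trees is $\widehat M\sim\mathrm{Bin}\big(\binom n{\gamma_n},M_n/\binom n{\gamma_n}\big)$, independent of $\D$.
\item[(A6)] The coordinates of $\X$ are independent.
\item[(A7)] (Sufficient Impurity Decrease.) For some $\lambda\in(0,1)$ and every hyperrectangle $A$,
\[
\sup_{k,b}\Big\{V(A)-V\big(A\cap\{x^{(k)}\le b\}\big)-V\big(A\cap\{x^{(k)}>b\}\big)\Big\}\ge\lambda V(A).
\]
\end{itemize}
We never use (A2), and (A6) already follows from the uniform design. Under (A5), the $\widehat M$ OOB sets may be drawn independently, as in \cite[Section~2.1]{foege}, or without repetition, which is the Bernoulli sampling of \cite[Definition~3.1]{foege}. We treat both, and set the RFPIM to $0$ if $\widehat M=0$. Throughout, $B=K+K_\varepsilon$ bounds $|Y|$, $|m|$ and all tree predictions, and $C$ denotes constants that depend only on $B$.

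The first step concerns the simplified statistic.

\begin{theorem}\label{thm:oracle}
Assume (A1), (A3), (A4*) and $I(j)>0$. If $M_n\to\infty$ and $M_n\gamma_n/n\to0$, then
\[
\sqrt{M_n/\zeta_{\gamma_n}}\,\big(\widetilde I^{OOB}_{n,M_n}(j)-I(j)\big)\overset d\longrightarrow\mathcal N(0,1).
\]
\end{theorem}

The second step bounds the error of one tree. It takes the place of \cite[Theorem~2.3]{mazumder}. Put
\[
\lambda_*=\frac{m_{try}}p\,\lambda,\qquad r_n=(1-\lambda_*)^d+\frac{2^d\,d\log(a_np)}{a_n}.
\]

\begin{theorem}\label{thm:tree}
Under (A3), (A4*) and (A7), $\E\|\hm_1-m\|^2\le Cr_n$.
\end{theorem}

Together they give the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1), (A3), (A4*), (A7) and $I(j)>0$. If $M_n\to\infty$ and $M_n\gamma_nr_n\to0$, then
\begin{equation}\label{eq:clt}
\frac{I^{OOB}_{n,M_n}(j)-I(j)}{\sqrt{\gamma_n^2\zeta_{1,\gamma_n}/n+\zeta_{\gamma_n}/M_n}}\overset d\longrightarrow\mathcal N(0,1).
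\end{equation}
Under (A5), the same holds with $I^{OOB}_{n,\widehat M}(j)$ in the numerator. The condition $M_n\gamma_nr_n\to0$ holds in particular if
\begin{equation}\label{eq:tuning}
d=\Big\lceil\frac{\log_2n}{1-\log_2(1-\lambda_*)}\Big\rceil
\quad\text{and}\quad
\frac{M_n\gamma_n\log(a_n)^2\log(a_np)}{a_n^{\phi(\lambda_*)}}\longrightarrow0,
\end{equation}
where $\phi(\lambda)=-\log_2(1-\lambda)/(1-\log_2(1-\lambda))$.
\end{theorem}

Under (A2), $I(j)>0$ is equivalent to $\Var(m_j(X^{(j)}))>0$. For $m_{try}=p$ we have $\lambda_*=\lambda$, and \eqref{eq:tuning} is exactly the depth and the growth condition of \cite[Theorem~4.3]{foege}. We therefore recover that theorem with the same centring and normalization. Its hypotheses (A2), (A5) and $\gamma_n\to\infty$ can be dropped.

\section{The role of feature subsampling}

The framework of \cite{foege} allows any $m_{try}$, and the main theorem there does not mention this parameter. Its proof, however, applies the rate of \cite{mazumder}, which concerns trees that search all $p$ features. The theorem has to be read in that way, because for $m_{try}<p$ one cannot in general replace $\lambda_*$ by $\lambda$.

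\begin{proposition}\label{prop:example}
Let $p=2$, $m_{try}=1$ and $j=1$. Let $\varepsilon$ be bounded, and let $m(\x)=1$ for $x^{(1)}>1/2$ and $m(\x)=-1$ otherwise. Take
\[
\lambda=1-2^{-7},\qquad d=\lceil\tfrac18\log_2n\rceil,\qquad M_n=\gamma_n=\lfloor n^{1/3}\rfloor .
\]
Then (A2), (A3), (A7) and $I(1)>0$ hold, and so does \eqref{eq:tuning} with $\lambda$ in place of $\lambda_*$. Nevertheless, under (A1), with or without (A5), the ratio in \eqref{eq:clt} tends to $-\infty$ in probability.
\end{proposition}

The reason is that leaves of expected total volume at least $2^{-d}$ are never offered the relevant feature. The resulting bias exceeds the normalization in \eqref{eq:clt}. This example plays no part in the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The proof shows what drives the limit theorem of \cite{foege}. Under its hypotheses, the RFPIM behaves like an average of $M_n$ independent copies of $h$, and the term $\gamma_n^2\zeta_{1,\gamma_n}/n$ in the normalization is negligible. The noise alone keeps $\gamma_n\zeta_{\gamma_n}$ away from zero, so no variance has to be computed exactly. This is also why additivity is not needed.

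Like the original result, Theorem~\ref{thm:main} requires $a_n/n\to1$. It does not cover the common choice in which a fixed fraction of the data is left out of each tree, as in the simulations of \cite{foege}. There the OOB sets overlap heavily, and our bound on the error of the trees is too large to be neglected.

\appendix

\section{Proof of Theorem~\ref{thm:oracle}}

In all proofs we write $a,\gamma,M,I,\zeta,\zeta_1$ for $a_n,\gamma_n,M_n,I(j),\zeta_{\gamma_n},\zeta_{1,\gamma_n}$.

\begin{lemma}\label{lem:moments}
Under (A1), (A3) and (A4*),
\[
\E h=I,\qquad \zeta\ge4\sigma^2I/\gamma,\qquad \E(h-I)^4\le C/\gamma^2,\qquad \gamma\zeta_1\le\zeta .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the derangement of $\{1,\dots,\gamma\}$ and put $D_i=m(\X_i)-m(\X_i^\pi)$. Then
\[
h=\frac1\gamma\sum_{i=1}^\gamma\big(D_i^2+2\varepsilon_iD_i\big).
\]
Since $\pi(i)\ne i$, the triple $(\X_i,\X_i^\pi,\varepsilon_i)$ has, given $\pi$, the law of $(\X,\X',\varepsilon)$. Hence every summand has conditional mean $I$, and
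\[
\zeta\ge\E\Var(h\mid\pi,\X_1,\dots,\X_\gamma)=\frac{4\sigma^2}{\gamma^2}\sum_{i=1}^\gamma\E D_i^2=\frac{4\sigma^2I}\gamma .
\]

Now fix $\pi$. Colour each cycle alternately with two colours, using a third colour for the last element of an odd cycle. Then $i$ and $\pi(i)$ always differ in colour, so the pairs $\{i,\pi(i)\}$ with $i$ of a given colour are disjoint. Thus $\gamma(h-I)$ splits into three sums, each of at most $\gamma$ independent, centred, bounded terms. Each sum has fourth moment at most $C\gamma^2$, and Minkowski's inequality gives the third claim.

Finally, $\E[h\mid\Z_i]-I$ is the orthogonal projection of $h-I$ onto the centred functions of $\Z_i$, and by symmetry its variance is $\zeta_1$. These $\gamma$ subspaces are mutually orthogonal, so $\gamma\zeta_1\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:cf}
Suppose in addition that $I>0$. For $u\in\mathbb R$ put $W_t=(h_t(m)-I)/\sqrt\zeta$ and $\varphi=\E e^{\ii uW_1/\sqrt M}$. Then
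\[
\bigg|\E\exp\Big(\frac{\ii u}{\sqrt M}\sum_{t=1}^MW_t\Big)-\varphi^M\bigg|\le|u|\sqrt{\frac M{\lfloor n/\gamma\rfloor}}.
\]
\end{lemma}

\begin{proof}
For a set $S$ of size $\gamma$ let $\psi_S=\E[e^{\ii uW_1/\sqrt M}\mid\D,S_1=S]$. This is a function of $(\Z_i)_{i\in S}$ with mean $\varphi$. From $|e^{\ii x}-1|\le|x|$ we get
\[
\E|\psi_S-\varphi|^2\le\E|\psi_S-1|^2\le u^2/M .
\]
Let $\Phi$ be the average of $\psi_S$ over all $S$. Choose $\kappa=\lfloor n/\gamma\rfloor$ disjoint sets $T_1,\dots,T_\kappa$ of size $\gamma$ uniformly at random, independently of $\D$. Then $\Phi=\E[\kappa^{-1}\sum_l\psi_{T_l}\mid\D]$, and given the sets, the $\psi_{T_l}$ are independent. By Jensen's inequality,
\[
\E|\Phi-\varphi|^2\le\frac{u^2}{M\kappa}.
\]
Given $\D$ the $W_t$ are i.i.d., so the characteristic function in the statement equals $\E\Phi^M$. Since $|\Phi|,|\varphi|\le1$,
\[
|\E\Phi^M-\varphi^M|\le M\,\E|\Phi-\varphi|\le|u|\sqrt{M/\kappa}.\qedhere
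\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By Lemma~\ref{lem:moments}, $W_1$ has mean $0$, variance $1$ and a fourth moment that is bounded in $n$. Taylor's formula gives $\varphi=1-u^2/(2M)+O(M^{-3/2})$, so $\varphi^M\to e^{-u^2/2}$. The bound in Lemma~\ref{lem:cf} tends to $0$ because $M\gamma/n\to0$. L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}

Relabel the training sample of the tree as $\Z_1,\dots,\Z_a$. From now on stumps take values in $[-B,B]$. A \emph{cell} is the intersection of $[0,1]^p$ with at most $d$ sets of the form $\{x^{(k)}\le b\}$ or $\{x^{(k)}>b\}$, $b\in[0,1]$.

We use Bernstein's inequality \cite[Theorem~2.10]{blm} in the following form. If $\xi_1,\dots,\xi_a$ are i.i.d.\ and centred, with $|\xi_i|\le c$ and variance at most $v$, then for $s>0$
\[
\Prob\bigg(\Big|\frac1a\sum_{i=1}^a\xi_i\Big|>\sqrt{\frac{2vs}a}+\frac{cs}a\bigg)\le2e^{-s}.
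\]

\begin{lemma}\label{lem:stump}
Assume (A3) and (A4*). Let $\eta=d\log(ap)/a$ and $\delta=C\sqrt\eta$ with $C$ large enough. With probability at least $1-3/a$, for all cells $A$ and all stumps $f,g$,
\[
\sum_{i\le a:\,\X_i\in A}(Y_i-g(\X_i))^2\le\sum_{i\le a:\,\X_i\in A}(Y_i-f(\X_i))^2
\quad\Longrightarrow\quad
\|g-m\|_A\le\|f-m\|_A+4\delta .
\]
\end{lemma}

\begin{proof}
By scaling we may take $B=1$. Write $P$ for the expectation over $(\X,Y)$ and $P_a$ for the average over the training sample. The excess loss
\[
\ell(\x,y)=\ell_{A,f}(\x,y)=\one_A(\x)\big\{(y-f(\x))^2-(y-m(\x))^2\big\}
\]
satisfies $|\ell|\le4$, $P\ell=\|f-m\|_A^2$ and $|\ell|\le4|f-m|\one_A$, so that $P\ell^2\le16P\ell$.

Let $N=pa^3$. There are at most $L=(4pN)^{d+3}$ pairs $(A,f)$ whose thresholds and stump values are multiples of $1/N$. Apply Bernstein's inequality to each with $s=\log(aL)\le Cd\log(ap)$. With probability at least $1-2/a$, all these pairs satisfy
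\begin{equation}\label{eq:dev}
|P_a\ell-P\ell|\le C\big(\sqrt{\eta P\ell}+\eta\big).
\end{equation}
Moreover, except with probability $p\binom a2/N\le1/a$, no slab $\{l/N\le x^{(k)}<(l+1)/N\}$, $l\in\mathbb Z$, contains two training points.

Suppose both events occur. Given any pair $(A,f)$, round its thresholds and values down to multiples of $1/N$. This changes $\ell$ by at most $8$ on the at most $d+1$ slabs that contain the thresholds, and by at most $4/N$ elsewhere. Hence $P\ell$ and $P_a\ell$ change by at most $8(d+1)/a+4/N\le C\eta$, and \eqref{eq:dev} holds for all pairs with a larger constant. By the choice of $\delta$,
\[
|P_a\ell-P\ell|\le2\delta\sqrt{P\ell}+\delta^2\qquad\text{for all }(A,f).
\]

Put $\alpha=\|g-m\|_A$ and $\beta=\|f-m\|_A$. The hypothesis $P_a\ell_{A,g}\le P_a\ell_{A,f}$ now yields $\alpha^2-2\delta\alpha-\delta^2\le\beta^2+2\delta\beta+\delta^2$. This says $(\alpha-\delta)^2\le(\beta+\delta)^2+2\delta^2$, and so $\alpha\le\beta+4\delta$.
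\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix a training sample for which the conclusion of Lemma~\ref{lem:stump} holds, and take expectations over the randomization of the tree. Let $g_\nu$ be the fit after $\nu$ levels, and let $e_\nu=(\E\|g_\nu-m\|^2)^{1/2}$.

For a cell $A$ at level $\nu<d$, let $\beta_A$ be the infimum of $\|f-m\|_A$ over the stumps $f$ in its candidate features. Constants are stumps, so $\beta_A^2\le V(A)$. By (A7), there is a feature whose presence among the candidates ensures $\beta_A^2\le(1-\lambda)V(A)$. It is drawn with probability $m_{try}/p$. As $g_\nu$ is constant on $A$,
\[
\E\big[\beta_A^2\mid\text{first $\nu$ levels}\big]\le(1-\lambda_*)V(A)\le(1-\lambda_*)\|g_\nu-m\|_A^2 .
\]
On $A$, the next fit $g_{\nu+1}$ is a least squares stump in the candidate features. Lemma~\ref{lem:stump} therefore gives $\|g_{\nu+1}-m\|_A\le\beta_A+4\delta$. Level $\nu$ has at most $2^\nu$ cells, so by Minkowski's inequality
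\[
e_{\nu+1}\le\Big(\E\sum_A\beta_A^2\Big)^{1/2}+4\delta\,2^{\nu/2}\le\sqrt{1-\lambda_*}\;e_\nu+4\delta\,2^{\nu/2}.
\]
Starting from $e_0\le2B$, we obtain $e_d\le2B(1-\lambda_*)^{d/2}+10\delta\,2^{d/2}$, and hence $e_d^2\le Cr_n$. The excluded training samples contribute at most $4B^2\cdot3/a\le Cr_n$ to $\E\|\hm_1-m\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $r_n\ge1/a$, we have $M\gamma/n\to0$, so Theorem~\ref{thm:oracle} applies.

\emph{Replacing $m$ by the trees.} By boundedness,
\[
|h_t(\hm_t)-h_t(m)|\le\frac{4B}\gamma\sum_{i\in S_t}\Big\{|\hm_t-m|(\X_i^{\pi_t})+|\hm_t-m|(\X_i)\Big\}.
\]
Given $(S_t,\pi_t)$, each point $\X_i$ or $\X_i^{\pi_t}$ in this sum is uniform on $[0,1]^p$ and independent of $\hm_t$. By Theorem~\ref{thm:tree}, the right-hand side has expectation at most $8B\,\E\|\hm_t-m\|\le C\sqrt{r_n}$. The lower bound on $\zeta$ in Lemma~\ref{lem:moments} now gives
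\[
\sqrt{M/\zeta}\;\E\big|I^{OOB}_{n,M}(j)-\widetilde I^{OOB}_{n,M}(j)\big|\le C\sqrt{\frac{M\gamma r_n}{\sigma^2I}}\longrightarrow0 .
\]
With Theorem~\ref{thm:oracle}, we conclude that
\begin{equation}\label{eq:simple}
\sqrt{M/\zeta}\,\big(I^{OOB}_{n,M}(j)-I\big)\overset d\longrightarrow\mathcal N(0,1).
\end{equation}
By Lemma~\ref{lem:moments} again, $\gamma^2\zeta_1/n\le(M\gamma/n)\,\zeta/M=o(\zeta/M)$. This proves \eqref{eq:clt}.

\emph{A random number of trees.} Under (A5), $\E\widehat M=M$ and $\Var\widehat M\le M$, so $\widehat M/M\to1$ in probability. Every integer sequence $M_n'\in[M_n/2,2M_n]$ satisfies our hypotheses. Hence the distribution functions in \eqref{eq:simple} converge uniformly over this range of forest sizes. If the OOB sets are drawn independently, conditioning on $\widehat M$ gives \eqref{eq:simple} with $\widehat M$ in place of $M$, and Slutsky's lemma gives the claim.

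Given $\widehat M$, drawing without repetition is the same as conditioning independent sets to be distinct. For $\widehat M\le2M$, they fail to be distinct with probability at most $2M^2/\binom n\gamma\le2M^2/\binom n2\to0$. The limit is therefore the same.

\emph{Condition \eqref{eq:tuning}.} Write $\phi=\phi(\lambda_*)\in(0,1)$. The condition forces $\gamma/a\to0$, so $a\sim n$. Its depth is $d=\lceil(1-\phi)\log_2n\rceil$, for which $(1-\lambda_*)^d\le n^{-\phi}$ and $2^d\le2n^{1-\phi}$. Thus $r_n=O(a^{-\phi}\log(a)\log(ap))$, and $M\gamma r_n\to0$ with one logarithmic factor to spare.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}

\begin{proof}
The cut at $x^{(1)}=1/2$ removes all variance in any hyperrectangle, so (A7) holds. Moreover $I=2$, $\phi(\lambda)=7/8$ and $M\gamma\le n^{2/3}$, which gives the other assertions about the hypotheses.

Here $Y$ is centred and independent of $\X'$, and $\X'$ has the law of $\X$. Given the tree and $(S_t,\pi_t)$, the mean of $h_t(\hm_t)$ is therefore $2\int m\,\hm_t$. Its conditional variance is $O(1/\gamma)$, because each of its bounded summands shares observations with at most two others.

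Let $\bar m_t$ be the $L^2$-projection of $m$ onto the functions that are constant on the leaves of tree $t$. Apply Lemma~\ref{lem:stump} on each leaf to the values of $\hm_t$ and $\bar m_t$. With probability at least $1-3/a$, this gives $\|\hm_t-m\|\le\|\bar m_t-m\|+4\delta\,2^{d/2}$, and then
\[
\|\hm_t-\bar m_t\|^2=\|\hm_t-m\|^2-\|\bar m_t-m\|^2\le C\delta\,2^{d/2}=O(n^{-7/16}\log n).
\]
Since $\int m\,\bar m_t=\|\bar m_t\|^2$, these estimates yield
\[
\E\Big|h_t(\hm_t)-2\|\bar m_t\|^2\Big|=O(n^{-1/6}),
\]
also conditionally on the number of trees and on the OOB sets.

Let $Q_t$ be the total volume of the leaves all of whose ancestors drew feature $2$. On these leaves $\bar m_t=0$, and $|\bar m_t|\le1$ elsewhere, so $\|\bar m_t\|^2\le1-Q_t$. Given the data, the number of trees and the OOB sets, the $Q_t\in[0,1]$ are independent. Their means are at least $2^{-d}\ge n^{-1/8}/2$, because the path of any fixed point meets at most $d$ feature draws. By Chebyshev's inequality their average is at least $n^{-1/8}/2-O_{\Prob}(n^{-1/6})$. Hence the numerator in \eqref{eq:clt} is at most
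\[
-n^{-1/8}+O_{\Prob}(n^{-1/6}),
\]
with or without (A5). By Lemma~\ref{lem:moments}, $\gamma\zeta_1\le\zeta\le C/\gamma$, so the denominator is $O(n^{-1/3})$. The ratio tends to $-\infty$ in probability.
\end{proof}

\end{document}
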